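# Ideal Downward Operators for Theories under Object Identity: The Covers Plus One Refinement Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

Fanizzi, Ferilli, Di Mauro and Basile stated that spaces of theories ordered under object identity admit ideal refinement operators. We strengthen the downward half of this statement and refute the upward half. We consider finite theories over a finite language with a predicate of positive arity, ordered by $\theta_{OI}$-subsumption or by OI-implication over arbitrary non-empty domains. We construct an ideal downward operator that returns the covers of a theory and at most one further refinement, and reaches each specialization in a number of steps linear in the size of that specialization. Neither the covers nor the extra refinement can be dispensed with. For such operators the linear bound is optimal up to a polylogarithmic factor, already with one binary predicate. We also obtain a non-redundant, weakly complete operator with chains of quadratic length. Both constructions apply to Datalog theories, with chains of polynomial length. The bounds count refinements and steps, not running time.

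## 1 Motivation

A learner that searches by refinement needs an operator that is locally finite, proper and complete, that is, *ideal*. Ideality makes every target reachable, but it limits neither the number of alternatives at a step nor the number of steps. This paper studies how small these two quantities can be made together when whole theories are refined.

Ideal operators do not exist for unrestricted clauses under $\theta$-subsumption [van der Laag and Nienhuys-Cheng, 1994]. Generalization models based on object identity were developed to avoid this obstacle [Esposito *et al.*, 2001a; 2001b]. Fanizzi *et al.* [2003, Theorems 4.2 and 4.3] state that ideal downward and upward operators exist for theories under $\theta_{OI}$-subsumption and OI-implication. Their downward operators produce a refinement for each subset of the current theory, and their theorems do not bound the length of chains. They leave the definition of non-redundant operators open. Badea and Stanciu [1999] studied non-redundancy for clauses, and Badea [2001] removed redundancies from a solution-complete operator for theories.

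Chain length has received more attention in description logics. Kriegel [2021] showed that chains of covers in $\mathcal{EL}$ can be non-elementarily long. For ontology-mediated query languages with an ideal operator, ten Cate *et al.* [2023, Theorem 4] reach targets of size $n$ in $2^{O(n)}$ steps, by adding as refinements all strict specializations no larger than the current query. We also add shortcuts, an idea familiar from graph theory [Thorup, 1992], but only one for each theory.

Let $c(T)$ be the number of downward covers of $T$ up to equivalence, and $\|T\|$ the size of $T$. For finite theories over a finite language with a predicate of positive arity, and for both orders as defined in Section 2, we prove the following.

1. Some ideal downward operator has $|\rho(T)|\le c(T)+1$ and leads from any theory to any specialization $B$ in $O(\|B\|)$ steps (Theorem 4.2). Under $\theta_{OI}$-subsumption, a theory with $n$ clauses thus has at most $n+1$ refinements.
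2. Every ideal downward operator needs $c(T)$ refinements at each theory and $c(T)+1$ at infinitely many (Theorem 4.1). With this branching and one binary predicate, the chain length is optimal up to a polylogarithmic factor (Theorem 4.3).
3. An ideal downward operator that treats equivalent theories alike achieves the same branching, with chains quadratic in the size of their endpoints. It contains a non-redundant, weakly complete operator, which answers the question left open by Fanizzi *et al.* (Theorem 4.4 and Corollary 4.1).
4. No ideal upward operator exists (Theorem 4.1).

Apart from the lower bound on chain length, these results also hold within Datalog under OI-implication, with polynomial chains.

Section 2 defines the search spaces and describes their orders through witnesses. Section 3 studies minimal refinements of theories. Section 4 constructs the operators and proves the lower bounds. Section 5 lists what remains open.

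## 2 Generalization Models and Their Witnesses

Fix a finite language with $a$ predicates of arity at most $r$, with $k$ constants, and possibly with function symbols. Some predicate $e$ has positive arity, and $e(Y)$ abbreviates $e(Y,\dots,Y)$. Constants hidden by $O(\cdot)$ depend only on the language.

A clause is a finite set of literals, $\Box$ is the empty clause, and a theory is a finite set of clauses. The set $terms(C)$ contains all terms occurring in $C$, including subterms. We put $\tau(T)=\max_{C\in T}|terms(C)|$, where an empty maximum is $0$. The size $\|T\|$ is the length in bits of the usual encoding of $T$, with the indices of the variables $X_0,X_1,\dots$ written in binary. Fewer than $2^{n+1}$ theories have size at most $n$.

### 2.1 Subsumption and Semantics

The next two definitions spell out our reading of Definitions 2.5–2.7 of [Fanizzi *et al.*, 2003].

**Definition 2.1** *A clause $C$ $\theta_{OI}$-subsumes $D$, written $C\ge_{OI}D$, iff $C\sigma\subseteq D$ for a substitution $\sigma$ that is injective on $terms(C)$. For theories, $T\ge_{OI}T'$ iff each clause of $T'$ is $\theta_{OI}$-subsumed by a clause of $T$.*

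**Definition 2.2** *An interpretation has a non-empty domain, pairwise distinct elements for the constants, and arbitrary functions and relations for the other symbols. An assignment* falsifies *$C$ iff it gives distinct values to distinct members of $terms(C)$ and makes every literal of $C$ false. An interpretation is a* model *of $T$ iff no assignment falsifies a clause of $T$ in it. We write $T\models_{OI}T'$ iff every model of $T$ is a model of $T'$.*

From now on, "subsumes" and "implies" refer to these relations. An interpretation falsifies a clause if some assignment does so in it. If $C\ge_{OI}D$, composing with $\sigma$ shows that every interpretation falsifying $D$ falsifies $C$.

Domains may be finite, and function symbols need not be interpreted freely. We use no result on OI-resolution, which can be unsound on small domains: the theory $\{b\vee q(X,Y),\ \neg q(X,Y)\}$ has a one-element model in which $b$ is false.

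**Definition 2.3** *We consider three search spaces:*

- *$\mathcal S_{sub}$: all theories, ordered by $\ge_{OI}$;*
- *$\mathcal S_{imp}$: all theories, ordered by $\models_{OI}$;*
- *$\mathcal S_{dat}$, for a language with no function symbols other than constants: the theories made of* Datalog clauses, *ordered by $\models_{OI}$. A Datalog clause has at most one positive literal, and each of its variables occurs in a negative literal.*

The order of the space at hand is written $\succeq$, with strict part $\succ$ and equivalence $\sim$. The top is $\{\Box\}$ and the bottom is $\emptyset$. A theory equivalent to $\emptyset$ is *trivial*. A statement that names no space applies to all three.

### 2.2 Witnesses

In an interpretation, call an entry $f(d_1,\dots,d_n)=d$ with $n\ge1$ *active* if $d\ne d_1$. The terms $f(t_1,\dots,t_n)$ and $t_1$ are distinct, so a falsifying assignment uses only active entries.

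**Definition 2.4** *The following table defines the* witnesses *of each space, their* rank, *the* height *$h(T)$ of a theory, and a function $g$.*

| Space | Witness | Rank | $h(T)$ | $g(n)$ |
|---|---|---|---|---|
| $\mathcal S_{sub}$ | a clause | number of literals plus number of distinct non-variable terms | largest rank of a clause of $T$ | $n+1$ |
| $\mathcal S_{imp}$ | a finite interpretation | number of elements plus number of active entries | $2\tau(T)+k+1$ | $2n+k+3$ |
| $\mathcal S_{dat}$ | a countably infinite interpretation with finitely many true atoms | number of true atoms | $a(\tau(T)+k+1)^r$ | $a(r(n+2)+k+1)^r$ |

*Witnesses are taken up to renaming or isomorphism. In $\mathcal S_{sub}$ a witness* violates *$T$ iff a clause of $T$ subsumes it. In the other spaces it violates $T$ iff it is not a model of $T$.*

The function $g$ is increasing, $g(n)>n$, and $h(T)\le g(\|T\|)$. The witnesses of each rank form a finite computable set, and violation is decidable. In $\mathcal S_{dat}$ decidability holds because a falsifying assignment sends every variable to an argument of a true atom.

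**Proposition 2.1** *If $T\succeq T'$, every witness violating $T'$ violates $T$. If $T\not\succeq T'$, some witness of rank at most $h(T')$ violates $T'$ but not $T$.*

**Proof:** The first claim is immediate. For the second, in $\mathcal S_{sub}$ take a clause of $T'$ that no clause of $T$ subsumes. In the other spaces, take a model $I$ of $T$ and an assignment $\gamma$ falsifying some $C\in T'$ in $I$.

($\mathcal S_{imp}$) Define an interpretation $I|\gamma$. Its domain consists of the constants and the values of $terms(C)$, or of one element of $I$ if there are none. Relations are restricted from $I$. The entries used by $\gamma$ are kept, and every other entry is set to its first argument. Then $I|\gamma$ falsifies $C$ and has rank at most $h(T')$. Its active entries agree with $I$, so every clause falsified in $I|\gamma$ is falsified in $I$. Hence it is a model of $T$.

($\mathcal S_{dat}$) Restrict $I$ to the constants and the values of $terms(C)$, and add countably many elements that occur in no true atom. The result falsifies $C$ and has rank at most $h(T')$. An assignment falsifying a Datalog clause in it avoids the new elements, so it falsifies the same clause in $I$. ∎

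It follows that $\succeq$ is decidable. Two theories *agree up to $L$* if the same witnesses of rank at most $L$ violate them. We shall often use this consequence:

$$\text{theories of height at most } L \text{ that agree up to } L \text{ are equivalent.}\tag{1}$$

For a clause $C$ and distinct new variables $Y_i$, put $C^{(m)}=C\cup\{\neg e(Y_1),\dots,\neg e(Y_m)\}$. This is a Datalog clause whenever $C$ is.

**Proposition 2.2** *We have $\{C\}\succeq\{C^{(m)}\}$, and no witness of rank below $m$ violates $\{C^{(m)}\}$. If $\{C\}$ is non-trivial, so is $\{C^{(m)}\}$.*

**Proof:** The clause $C$ subsumes $C^{(m)}$. A violating witness needs at least $m$ literals, elements or true atoms, according to the space. The last claim is clear in $\mathcal S_{sub}$. In the other spaces, extend an interpretation falsifying $C$ by $m$ new elements on which $e$ holds. ∎

## 3 Theory Refinement and Covers

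### 3.1 Properties Required of the Operators

**Definition 3.1** *A* downward operator *maps each $T$ to a set $\rho(T)$ of theories $T'\preceq T$. A* chain *of $\rho$ is a sequence in which each theory is a refinement of the previous one. It* reaches *$B$ iff its last member is equivalent to $B$. The operator is*

- locally finite *iff $\rho(T)$ is finite and computable from $T$;*
- proper *iff $T'\in\rho(T)$ implies $T'\prec T$;*
- complete *iff, whenever $A\succ B$, some chain from $A$ reaches $B$.*

*It is* ideal *iff it has all three properties. Upward operators are defined dually.*

**Definition 3.2** *A downward operator is* invariant *iff $T\sim T'$ implies $\rho(T)=\rho(T')$. It is* weakly complete and non-redundant *iff every theory is reached by exactly one chain from $\{\Box\}$.*

**Definition 3.3** *A theory $Z\prec T$ is a* cover *of $T$ iff no theory lies strictly between them. The number of equivalence classes of covers of $T$ is $c(T)$.*

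### 3.2 Minimal Refinements of Theories

We first show that subsumption can be taken one rank at a time.

**Lemma 3.1** *Measure clauses by their rank in $\mathcal S_{sub}$. If $C\ge_{OI}D$, then $rank(C)\le rank(D)$, with equality only for variants. Every integer in between is the rank of a clause $E$ with $C\ge_{OI}E\ge_{OI}D$.*

**Proof:** A *part* of $D$ is a pair $(\Lambda,N)$, where $\Lambda\subseteq D$ and $N$ is a set of non-variable terms, each an argument of a literal in $\Lambda$ or of a term in $N$. For $t\in terms(D)$, put $t^*=f(t_1^*,\dots,t_n^*)$ if $t=f(t_1,\dots,t_n)\in N$, where $n\ge0$. Otherwise let $t^*$ be a new variable $V_t$. Starring the arguments of the literals in $\Lambda$ gives a clause $D[\Lambda,N]$.

The substitution $V_t\mapsto t$ sends each $t^*$ to $t$, so starring is injective. The non-variable terms of $D[\Lambda,N]$ are the $t^*$ with $t\in N$. Its rank is therefore $|\Lambda|+|N|$. If a larger part has starring map $t\mapsto t^\circ$, then $V_t\mapsto t^\circ$ sends each $t^*$ to $t^\circ$. Hence the clause of the smaller part subsumes that of the larger.

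Let $\sigma$ witness $C\ge_{OI}D$, and let $N_0$ be the image of the non-variable terms of $C$. By injectivity no variable of $C$ is sent into $N_0$, so $C$ is a variant of $D[C\sigma,N_0]$. The full part gives a variant of $D$. Any other part can be enlarged by one item: add a missing literal or, if there is none, a longest missing non-variable term. All the claims follow. ∎

The next construction weakens a theory just enough that given witnesses no longer violate it.

**Proposition 3.1** *Given $T$ and a finite set $P$ of witnesses of rank at most $m$, one can compute a theory $T/P$ such that, for every $T'$,*

$$T'\preceq T/P\iff T'\preceq T\text{ and no member of }P\text{ violates }T'.$$

*Moreover $h(T/P)\le\max(h(T),g(m))$.*

**Proof:** Call a clause $D$ of the space *admissible* if $T\succeq\{D\}$ and no member of $P$ violates $\{D\}$. Let $T/P$ consist of the admissible clauses, up to renaming, that respect the bound $N$ given below. This set is finite and computable, and it has the stated height. The implication from left to right is clear. For the converse we show that $T/P\succeq\{D\}$ for each admissible $D$ that exceeds the bound.

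($\mathcal S_{sub}$) Bound the rank by $N=\max(h(T),m+1)$. Some $C\in T$ subsumes $D$, and Lemma 3.1 gives a clause $E$ of rank $N$ between them. Since $N>m$, the clause $E$ subsumes no member of $P$. So a variant of $E$ belongs to $T/P$.

($\mathcal S_{imp}$) Bound the number of terms by $N=\max(\tau(T),m+1)$. Let $I$ falsify $D$. Then $I$ has more than $N$ elements, and some $\gamma$ falsifies some $C\in T$ in $I$. Assign a new variable $Y$ to an element that is not yet the value of a term, and add to $C$ whichever of $e(Y),\neg e(Y)$ is false. Repeat until there are $N$ terms. The resulting clause is subsumed by $C$ and has too many terms to be falsified in a member of $P$. Thus a variant of it belongs to $T/P$, and $I$ falsifies it.

($\mathcal S_{dat}$) Bound the number of terms by $N=\max(\tau(T),r(m+2))$. Let $I$ falsify $D$. The body of $D$ has more than $m$ atoms, so $I$ has more than $m$ true atoms. Some $\gamma$ falsifies some $C\in T$ in $I$. If the body of $C$ has at most $m$ atoms, add further true atoms of $I$ until it has $m+1$. In doing so, write each element as the term of $C$ with that value, or else as a new variable reserved for it. In either case we have a Datalog clause with at most $N$ terms and more than $m$ body atoms, subsumed by $C$ and falsified in $I$. No member of $P$ falsifies it, so a variant belongs to $T/P$. ∎

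A theory is *reduced* if none of its clauses subsumes another. The next result shows that the covers form a *frontier* in the sense of [ten Cate and Dalmau, 2021].

**Proposition 3.2** *The number $c(T)$ is finite, and a list $cov(T)$ with one theory from each class of covers is computable. Every $B\prec T$ satisfies $B\preceq Z$ for some cover $Z$. No cover is trivial. In $\mathcal S_{sub}$, a reduced theory $T$ has $c(T)=|T|$.*

**Proof:** Consider the finitely many theories $T/\{p\}\prec T$, where $p$ violates $T$ and has rank at most $h(T)$. By Propositions 2.1 and 3.1, every $B\prec T$ lies below one of them. Their maximal classes are therefore exactly the classes of covers.

If a witness $p$ violates $\{C\}$ with $C\in T$, then $T\succ\{C^{(m)}\}\succ\emptyset$ for $m>rank(p)$, by Proposition 2.2. So no cover is trivial.

In $\mathcal S_{sub}$, every $B\prec T$ lies below $T/\{C\}$ for some $C\in T$. If $T$ is reduced, $C$ is the only witness that violates $T$ but not $T/\{C\}$. These $|T|$ theories are thus pairwise incomparable. ∎

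When the witnesses in $P$ have least possible rank, $T/P$ is close to $T$. Put $\kappa=1$ in $\mathcal S_{sub}$, $\kappa=3^k$ in $\mathcal S_{imp}$ and $\kappa=2^k$ in $\mathcal S_{dat}$. The proof below turns interpretations into clauses. This is the classical method of diagrams, used for learning Horn theories by Khardon [1999].

**Proposition 3.3** *Let $B\preceq T$. Let $P$ be a set of witnesses that violate $T$ but not $B$, all of the least rank that such a witness can have. Then every strictly descending sequence from $T$ to $T/P$ has at most $\kappa|P|$ steps.*

**Proof:** The case $P=\emptyset$ is clear. Otherwise let $n$ be the common rank, and note that $B\preceq T/P$. Call a witness *lost* if it violates $T$ but not $T/P$. A lost witness does not violate $B$, so its rank is at least $n$. Each strict step loses a witness. In $\mathcal S_{sub}$ and $\mathcal S_{dat}$ we count the lost witnesses.

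($\mathcal S_{sub}$) By Proposition 3.1, a lost clause subsumes a member of $P$. By Lemma 3.1 it is a variant of that member. So the lost witnesses are exactly those in $P$.

($\mathcal S_{dat}$) Let $p'$ be lost, and let $\gamma$ falsify $C\in T$ in $p'$. Write the non-constant elements of $p'$ as variables. Let $E$ have the true atoms of $p'$ as its body, and the $\gamma$-image of the head of $C$, if any, as its head. Then $E$ is a Datalog clause, subsumed by $C$ and falsified in $p'$. Hence $T$ implies $E$ and $T/P$ does not, so some $p\in P$ falsifies $E$.

The falsifying assignment maps the body of $E$, which has at least $n$ atoms, injectively into the $n$ true atoms of $p$. This map is therefore a bijection. Up to isomorphism, $p'$ arises by replacing some set of constants with new elements throughout the true atoms of $p$. Each $p$ accounts for at most $2^k$ lost witnesses.

($\mathcal S_{imp}$) Here we count clauses. A *diagram* is a clause $D$ with $terms(D)\neq\emptyset$ that contains exactly one of the two literals of every atom with arguments in $terms(D)$.

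Suppose $Z\succ Z'$. Some model of $Z'$ falsifies a clause $C\in Z$. Complete $C$ with literals that are false under the same assignment, introducing one variable if $C$ has no terms. This gives a diagram implied by $Z$ but not by $Z'$. Different steps of the sequence thus give diagrams that are not variants, each implied by $T$ but not by $T/P$. Each is therefore falsified in some $p\in P$. It suffices to show that a given $p\in P$ falsifies at most $3^k$ diagrams implied by $T$, up to renaming.

Let $\gamma$ falsify such a diagram $D$ in $p$. The witness $p|\gamma$ from Proposition 2.1 violates $T$ but not $B$, so its rank is at least that of $p$. Hence every element of $p$ is a constant or the value of a term of $D$, and $\gamma$ uses every active entry of $p$.

For each constant, record whether its element is the value of that constant as a term of $D$, of another term of $D$, or of no term of $D$. This record determines the set of values and says which of them are denoted by constants. If a value is the result of an active entry $f(d_1,\dots,d_j)$, its unique term is $f$ applied to the terms denoting $d_1,\dots,d_j$. All remaining values are denoted by variables. By induction on terms, $p$ and the record determine the terms and their values up to renaming. The signs of the literals are then determined by $p$. There are at most $3^k$ records. ∎

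Both of our operators follow the same route from a theory towards a target.

**Definition 3.4** *Let $A\succeq B$. The* descent *from $A$ to $B$ starts with $T_0=A$. Given $T_i$, let $R_i$ be the set of witnesses of rank $i$ that violate $T_i$ but not $B$. Choose effectively an inclusion-minimal $P_i\subseteq R_i$ with $T_i/P_i\sim T_i/R_i$, and put $T_{i+1}=T_i/P_i$.*

**Lemma 3.2** *For all $i$ and all $Q,Q'\subseteq P_i$:*

1. *$T_i/Q\succeq B$, and $T_{i+1}$ agrees with $B$ up to $i$.*
2. *$T_i/Q\succeq T_i/Q'$ iff $Q\subseteq Q'$.*
3. *Every strictly descending sequence from $T_i$ to $T_i/Q$ can be effectively refined to a sequence of covers with at most $\kappa|Q|$ steps.*

**Proof:** (1) Use induction on $i$. No member of $R_i$ violates $B$, so $T_i/Q\succeq B$. No member of $R_i$ violates $T_{i+1}$, so the agreement extends to rank $i$.

(2) Inclusion clearly suffices. Suppose $T_i/Q\succeq T_i/Q'$ and $p\in Q\setminus Q'$. Then $p$ does not violate $T_i/Q'$, nor the theory $T_i/(P_i\setminus\{p\})$ below it. The latter is then equivalent to $T_i/P_i$, against the minimality of $P_i$.

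(3) Insert covers, using Proposition 3.2. By (1), no witness of rank below $i$ violates $T_i$ without violating $B$. So Proposition 3.3 bounds the number of steps, and the insertion terminates. ∎

## 4 Ideal Operators with One Jump

We begin with what no operator can do. The need to return all covers is well known [Nienhuys-Cheng and de Wolf, 1997].

**Theorem 4.1** *In each of the three spaces:*

1. *Every ideal downward operator has $|\rho(T)|\ge c(T)$ for all $T$, and $|\rho(T)|\ge c(T)+1$ for infinitely many inequivalent $T$.*
2. *No upward operator is ideal.*

**Proof:** (1) A proper chain from $T$ to a cover has exactly one step, so $\rho(T)$ meets every class of covers. No cover is trivial, so a theory with a trivial refinement has at least $c(T)+1$ refinements.

Suppose the theories with a trivial refinement fall into finitely many classes $Z_1,\dots,Z_j$. By properness, each $Z_i$ is violated by some witness $p_i$. Take $m$ above all their ranks. The theory $\{\Box^{(m)}\}$ is non-trivial, and a chain from it that reaches $\emptyset$ passes through some $Z_i$. Then $p_i$ violates $\{\Box^{(m)}\}$, contradicting Proposition 2.2.

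(2) Let $\delta$ be a proper, locally finite upward operator. Let $T$ be any theory in which every clause has a positive literal, and write $\delta(T)=\{Z_1,\dots,Z_j\}$. Choose $p_i$ violating $Z_i$ but not $T$, take $m$ above all their ranks, and put $T'=T\cup\{\Box^{(m)}\}$.

No clause of $T$ subsumes $\Box^{(m)}$, and an infinite interpretation with all atoms true is a model of $T$ but not of $T'$. So $T'\succ T$ in each space. No $p_i$ violates $T'$, so $T'\not\succeq Z_i$ for every $i$. Hence no chain from $T$ reaches $T'$. ∎

Part 2 shows that the upward halves of Theorems 4.2 and 4.3 of [Fanizzi *et al.*, 2003] fail for finite theories. Their upward operator may add an arbitrary clause and so is not locally finite. By part 2, no other choice of operator repairs this.

Part 1 leaves room for operators that return the covers and at most one further theory, which we call the *jump*.

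**Example 4.1** In $\mathcal S_{sub}$, let the jump reduce a non-empty theory and then delete its clauses of largest rank. Together with the covers, this gives an ideal operator. To see completeness, let $A\succ B$ have heights at most $L$. Covers lead to the theory $T_{L+1}$ of the descent. It is violated exactly by the witnesses violating $B$ and by those of rank above $L$ violating $A$. By Lemma 3.1, its reduced form consists of that of $B$ and of clauses of rank $L+1$. At most one jump is then needed.

This argument gives no polynomial bound on chains, because the sets $P_i$ may be large. However, large sets $P_i$ offer many different routes, and one of these can be reserved for a jump straight to $B$.

### 4.1 Ideal Operators with Short Chains

The first operator tells routes apart by recording each theory's predecessor in a redundant clause.

**Definition 4.1** *Let $Z\in cov(T)$, and let $C$ be the first clause of $Z$, which exists by Proposition 3.2. Put $\nu=2^x3^y$, where $x$ is a numerical code of $T$ and $y$ is the least positive integer exceeding all variable indices in $T\cup Z$. The theory*

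$$Z\cup\{C\cup\{\neg e(X_\nu)\}\}$$

*is a* child *of $T$. A* branch *is a sequence of theories, each a child of the previous one.*

This child is equivalent to $Z$. Its largest variable index determines $T$ and exceeds every index in $T$. Every theory therefore has at most one parent, which can be computed, and finitely many ancestors. Their number is its *depth*. Each sequence of covers from $A$ is realized, class by class, by a unique branch from $A$. Distinct branches from $A$ end in distinct theories.

Put $\ell(n)=\kappa\,(g(n)+n+2)$.

**Lemma 4.1** *Given $A$, $n$ and $M\ge\ell(n)$, one can compute a partial map $j$ on the descendants of $A$ at distance $M$ such that $j(Z)\prec Z$ wherever it is defined, and every $B\prec A$ with $\|B\|\le n$ is either reached by a branch from $A$ of at most $M$ steps or equivalent to some $j(Z)$.*

**Proof:** Put $L=g(n)$ and $w=n+1$, so that $\kappa(w+L+1)\le M$. Among the theories $B\prec A$ of size at most $n$ that no branch from $A$ of at most $M$ steps reaches, keep one from each class. Call these the *targets*. They can be computed, there are fewer than $2^w$ of them, and their heights are at most $L$.

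Let $B$ be a target. By Proposition 3.2, any branch from $A$ of at most $M$ steps that ends above $B$ extends to a branch of exactly $M$ steps that ends strictly above $B$. Run the descent from $A$ to $B$. Call $B$ *narrow* if

$$\sum_{i=0}^{L}\max(|P_i|-1,\,0)<w,$$

and *wide* otherwise.

*(narrow targets)* Here $\sum_{i\le L}|P_i|\le w+L$. By Lemma 3.2, a branch of at most $M$ steps reaches $T_{L+1}$. Extend it to length $M$, with end $Z_B\succ B$. Since $T_{L+1}\succeq Z_B\succeq B$, the theory $Z_B$ agrees with $B$ up to $L$. By (1), different narrow targets have different ends. Set $j(Z_B)=B$.

*(wide targets)* Stop at the first index $i$ where the partial sum is at least $w$. Replace $P_i$ by a subset so that the partial sum is exactly $w$. Now $P_0,\dots,P_i$ have at most $w+L+1$ members in all. Since $m!\ge2^{\max(m-1,0)}$, there are at least $2^w$ ways to choose an ordering of each of these sets.

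Each choice gives a strictly descending sequence through the classes of the theories $T_u/Q$, where $u\le i$ and $Q$ runs over the initial segments of $P_u$. By Lemma 3.2, it refines to a branch of at most $M$ steps.

Two different choices have, for some $u$, different initial segments $Q,Q'$ of the same size. The theories $T_u/Q$ and $T_u/Q'$ are incomparable, so the two branches differ. All these branches end in the class of $T_i/P_i$, so none is a proper initial segment of another. Extending them to length $M$ gives at least $2^w$ distinct descendants strictly above $B$.

Treat the wide targets one by one, after all the narrow ones. Fewer than $2^w$ descendants are ever in use. So each wide target $B$ has a free descendant $Z\succ B$, and we set $j(Z)=B$. ∎

For $M\ge\ell(0)$, let $j_{A,M}$ be the map of Lemma 4.1 for the largest $n$ with $\ell(n)\le M$. For smaller $M$ let it be empty. We keep the different values of $M$ apart by the standard binary ruler schedule.

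**Definition 4.2** *The set $\rho(Z)$ consists of the children of $Z$ and at most one jump. If $Z$ has positive depth, let $M$ be the largest power of two dividing that depth, and let $A$ be the ancestor of $Z$ at distance $M$. The jump is $j_{A,M}(Z)$, if this is defined.*

**Theorem 4.2** *In each of the three spaces, $\rho$ is an ideal downward operator with $|\rho(T)|\le c(T)+1$. Whenever $A\succ B$, some chain from $A$ reaches $B$ in fewer than $6\,\ell(\|B\|)$ steps. This is $O(\|B\|)$ in $\mathcal S_{sub}$ and $\mathcal S_{imp}$, and $O(\|B\|^r)$ in $\mathcal S_{dat}$.*

**Proof:**

*(locally finite)* There are $c(T)$ children and at most one jump. Children, ancestors and the maps $j_{A,M}$ are computable.

*(proper)* Children are covers, and jumps are strict by Lemma 4.1.

*(complete)* Let $M$ be the least power of two with $M\ge\ell(\|B\|)$. Starting from $A$, pass repeatedly to a child that is $\succeq B$. In fewer than $2M$ steps we either reach $B$ or arrive at some $A'\succ B$ whose depth is a multiple of $2M$.

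The descendants of $A'$ at distance $M$ have depth an odd multiple of $M$, so their jumps are given by $j_{A',M}$. By Lemma 4.1, at most $M+1$ further steps reach $B$. The total is at most $3M<6\,\ell(\|B\|)$. ∎

With this branching, the linear bound can be improved in general by at most a polylogarithmic factor.

**Theorem 4.3** *Let the language consist of one binary predicate $e$. Let $\rho'$ be any ideal downward operator on $\mathcal S_{sub}$ or $\mathcal S_{imp}$ with $|\rho'(T)|\le c(T)+1$ for all $T$. For every $n\ge1$ there are theories $A\succ B$ of size $O(2^n n^{5})$ such that every chain from $A$ reaching $B$ has at least $2^n/(n+1)$ steps.*

**Proof:** Take a directed path on $n$ points and put loops on an arbitrary subset $u$ of the points. This gives $w=2^n$ pairwise non-isomorphic interpretations $p_u$. Let $D_u$ be the diagram with $n$ variables that is falsified in $p_u$, and let $A$ be the set of all $D_u$.

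For a set $U$ of indices, form $A_U$ by replacing each $D_u$ with $u\in U$ by all its extensions by one further literal, up to renaming. There are $O(n^2)$ such extensions, each with $n^2+1$ literals. So all these theories have the stated size.

In $\mathcal S_{sub}$, Lemma 3.1 shows that $A_U$ is violated by the same witnesses as $A$, except for the $D_u$ with $u\in U$. In $\mathcal S_{imp}$, each extension of $D_u$ is tautological or has more than $n$ variables. Moreover, an interpretation with more than $n$ elements that falsifies $D_u$ also falsifies $D_u\cup\{e(Y,Y)\}$ or $D_u\cup\{\neg e(Y,Y)\}$. So $A_U$ is violated by the same witnesses as $A$, except for the $p_u$ with $u\in U$.

In both spaces, Proposition 2.1 now shows that the classes of the $A_U$ form an interval. It is a Boolean lattice with $2^w$ elements, each having at most $w$ covers inside it.

The set $\rho'(T)$ contains one representative of each cover and at most one other theory. So a theory in the interval has at most $w+1$ refinements there. A chain from $A$ reaching some $A_U$ stays in the interval, and chains of at most $t$ steps reach at most $(w+2)^t$ of its classes. Reaching all of them requires $t\ge w/\log_2(w+2)\ge2^n/(n+1)$. ∎

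### 4.2 Invariant and Non-Redundant Operators

The operator of Theorem 4.2 may refine equivalent theories differently. The record of predecessors can be dropped if somewhat longer chains are accepted.

**Theorem 4.4** *Each of the three spaces has an invariant ideal downward operator $\hat\rho$ with $|\hat\rho(T)|\le c(T)+1$ and the following property. If $A\succ B$ and $s=\max(\|A\|,\|B\|)$, some chain from $A$ reaches $B$ in $O(g(s)\,g(g(s)))$ steps. This is $O(s^2)$ in $\mathcal S_{sub}$ and $\mathcal S_{imp}$, and polynomial in $\mathcal S_{dat}$.*

**Proof:** Represent each class by its first member in length-lexicographic order, which is computable. The operator returns the representatives of the covers, and that of the jump if the class has one.

Jumps are assigned in stages. Put $s_0=0$ and $s_{i+1}=g(s_i)$. Stage $i\ge1$ serves the finitely many pairs $A\succ B$ with $s_{i-1}<\max(\|A\|,\|B\|)\le s_i$. It assigns at most one jump for each pair, and it maintains this condition:

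(∗) A class that receives a jump at stage $i$ contains a theory of height at most $s_{i+2}$, and contains no theory of size at most $s_i$.

At stage $i$, put $L=s_{i+1}$ and $w=2s_i+3$. For each pair, run the descent up to $T_{L+1}$. We have $h(A),h(B)\le L$. By Proposition 3.1, all theories $T_u/Q$ with $u\le L$ and $Q\subseteq P_u$ have height at most $g(L)=s_{i+2}$. Call the pair *narrow* if $|P_u|<w$ for all $u\le L$, and *wide* otherwise. Narrow pairs are served first.

*(narrow pairs)* Covers lead from $A$ to $Z=T_{L+1}$ in at most $\kappa w(L+1)$ steps, and $Z$ agrees with $B$ up to $L$. If $Z\sim B$, no jump is needed. Otherwise, by (1), the class of $Z$ contains no theory of height at most $L$. It therefore contains no theory of size at most $s_i$, and by (∗) it received no jump at an earlier stage. If it has already received a jump to some $B'$ at this stage, then $B'$ also agrees with $Z$ up to $L$, so $B'\sim B$ by (1). If it has not, assign it the jump $B$.

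*(wide pairs)* Take the first $u$ with $|P_u|\ge w$, and let $Q$ range over the subsets of a fixed $w$-element subset of $P_u$. By Lemma 3.2, the theories $T_u/Q$ represent $2^w$ classes $\succeq B$. Covers reach each of them from $A$ in at most $\kappa w(L+1)$ steps.

Fewer than $2^{2s_i+2}$ classes have received a jump so far, and fewer than $2^{s_i+1}$ contain a theory of size at most $s_i$. Some $T_u/Q$ therefore lies in a class of neither kind. This class does not contain $B$, so it is strictly above $B$. Assign it the jump $B$.

Both cases preserve (∗).

*(locally finite)* By (∗), the class of $T$ can receive a jump only at a stage with $s_i<\|T\|$. These finitely many stages can be simulated.

*(proper)* Covers and jumps are strict.

*(complete)* Every pair $A\succ B$ is served at some stage $i$ by a chain of at most $\kappa w(L+1)+1$ steps. Since $s_{i-1}<s$, we have $s_i\le g(s)$ and $L\le g(g(s))$. ∎

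Badea and Stanciu [1999] derive non-redundant operators from ideal ones. Here ordinary breadth-first search does so while preserving both bounds.

**Corollary 4.1** *Each of the three spaces has a locally finite, proper, invariant downward operator that is weakly complete and non-redundant, with at most $c(T)+1$ refinements of $T$. The unique chain from $\{\Box\}$ reaching $B$ has length $O(\|B\|^2)$ in $\mathcal S_{sub}$ and $\mathcal S_{imp}$, and polynomial length in $\mathcal S_{dat}$.*

**Proof:** Search the graph of $\hat\rho$ on classes breadth first from $\{\Box\}$, in a fixed order. By local finiteness and completeness, every class is expanded after finitely many steps. Let the refinements of $T$ be the representatives first discovered when the class of $T$ is expanded. They are computable by running the search up to that point. The resulting graph is a spanning tree that preserves distances from the root, so the bounds of Theorem 4.4 apply. ∎

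## 5 Conclusions

In the three spaces considered, the covers of a theory are necessary for ideal downward refinement but are not sufficient, and one further refinement is enough. That refinement can be chosen so that chains are linear in the size of the target under $\theta_{OI}$-subsumption and OI-implication, and polynomial within Datalog. Non-redundant, weakly complete operators exist within the same branching bound. Ideal upward operators do not exist.

Two questions remain. For invariant operators, there is a gap between the quadratic upper bound and the nearly linear lower bound on chain length. Also, our jumps are found by exhaustive enumeration, and we prove no polynomial bound on the time needed to compute them or on the size of intermediate theories. It would be useful to know which language biases allow such bounds.

## References

[Badea and Stanciu, 1999] L. Badea and M. Stanciu. Refinement operators can be (weakly) perfect. In *Proceedings of ILP 1999*, volume 1634 of *LNAI*, pages 21–32. Springer, 1999.

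[Badea, 2001] L. Badea. A refinement operator for theories. In *Proceedings of ILP 2001*, volume 2157 of *LNAI*, pages 1–14. Springer, 2001.

[Esposito *et al.*, 2001a] F. Esposito, N. Fanizzi, S. Ferilli, and G. Semeraro. A generalization model based on OI-implication for ideal theory refinement. *Fundamenta Informaticae*, 47:15–33, 2001.

[Esposito *et al.*, 2001b] F. Esposito, N. Fanizzi, S. Ferilli, and G. Semeraro. OI-implication: Soundness and refutation completeness. In *Proceedings of IJCAI 2001*, pages 847–852, 2001.

[Fanizzi *et al.*, 2003] N. Fanizzi, S. Ferilli, N. Di Mauro, and T.M.A. Basile. Spaces of theories with ideal refinement operators. In *Proceedings of IJCAI 2003*, 2003.

[Khardon, 1999] R. Khardon. Learning function-free Horn expressions. *Machine Learning*, 37:241–275, 1999.

[Kriegel, 2021] F. Kriegel. Navigating the $\mathcal{EL}$ subsumption hierarchy. In *Proceedings of the 34th International Workshop on Description Logics*, 2021.

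[Nienhuys-Cheng and de Wolf, 1997] S.-H. Nienhuys-Cheng and R. de Wolf. *Foundations of Inductive Logic Programming*, volume 1228 of *LNAI*. Springer, 1997.

[ten Cate and Dalmau, 2021] B. ten Cate and V. Dalmau. Conjunctive queries: Unique characterizations and exact learnability. In *Proceedings of ICDT 2021*, 2021. arXiv:2008.06824.

[ten Cate *et al.*, 2023] B. ten Cate, M. Funk, J.C. Jung, and C. Lutz. SAT-based PAC learning of description logic concepts. In *Proceedings of IJCAI 2023*, 2023. arXiv:2305.08511.

[Thorup, 1992] M. Thorup. On shortcutting digraphs. In *Proceedings of the 18th International Workshop on Graph-Theoretic Concepts in Computer Science*, 1992.

[van der Laag and Nienhuys-Cheng, 1994] P.R.J. van der Laag and S.-H. Nienhuys-Cheng. Existence and nonexistence of complete refinement operators. In *Proceedings of ECML 1994*. Springer, 1994.
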